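# SMALL DECKS SUFFICE: ESTIMATING, APPROXIMATING AND CERTIFYING THE BEHAVIORAL MAXMIN OF CARD GAMES WITH A FIXED BETTING TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The behavioral maxmin is the payoff that a player with imperfect recall can guarantee. It determines whether an exploitable strategy should be blamed on its abstraction or on its solver. It is NP-hard to approximate, and existing certificates for it are built on the whole game tree. We show that in card games a small random part of the deck determines it approximately.

Consider a zero-sum game with payoffs in $[0,1]$, a betting tree of $B$ nodes and $L$ independent cards. Each decision sees an arbitrary subset of the cards and one of $K$ buckets. Keep $(BK/\varepsilon)^{2^{O(L)}}$ random values of each card. With high probability the behavioral maxmin moves by at most $\varepsilon$, however large the deck was, and even if both sides forget. Dealing without replacement is covered by reweighting the payoffs.

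For fixed $B,K,L,\varepsilon$, the split into abstraction loss and solver loss can therefore be estimated in constant time. A strategy with expected solver loss at most $\varepsilon$ can be computed in time linear in its own size. Against an unabstracted perfect-recall adversary, the response-map certificate becomes $\varepsilon$-tight at a degree and a level that do not depend on the deck. The proofs rest on an entropy argument that gives polynomial sample bounds for fixed $L$, where related regularity arguments give iterated exponentials.

## 1 INTRODUCTION

Large card games are solved through abstractions that forget (Waugh et al., 2009), and a team whose members cannot talk is also a forgetful player. When the resulting strategy is exploitable, there are two possible causes. The information structure may admit nothing better, or the solver may have missed a better strategy. The behavioral maxmin $v^\star$ separates the two.

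Anonymous (2027) bound $v^\star$ by a semidefinite program in which the adversary is a polynomial response map. They prove convergence as the degree of the map and the level of the cone tend to infinity. They also observe that low degrees suffice on many instances with a handful of cards. Two questions remain. The program lists every sequence of the unabstracted adversary, although abstraction is used because that list is too long. Can the loss be split without reading the full game? And do low degrees suffice only because the decks are small?

In general games both prospects are poor, since approximating $v^\star$ to constant accuracy is NP-hard (Carminati et al., 2026). Card games, however, are large in a particular way. They combine one betting tree with a few cards, each of which has many possible values. This suggests keeping $q$ random values of each card and solving the small game.

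The usual justification of sampling fails here. A decision that sees two cards has about $q^2$ free parameters in a game built from $O(q)$ random draws, so the player can adapt to every accident of the sample. Her optimal strategy in the small game is also undefined on almost all real hands. Extending it is delicate, because decisions that share some cards can use them to coordinate, and the adversary sees some of those cards too. We prove that the small game nevertheless has nearly the right value.

The paper makes three contributions. All concern the card games of Definition 1.

- We prove that a random deck of size $(BK/\varepsilon)^{2^{O(L)}}$ preserves the behavioral maxmin up to $\varepsilon$, for every pattern of seen and forgotten cards on both sides. The proof yields a randomized approximation scheme whose time is linear in the number of the player's information sets (Theorems 1 and 2).
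- We show that both parts of the deployment loss can be read from the small game. Against an unabstracted adversary, the response-map certificate of the full game is $\varepsilon$-tight at a deck-independent degree and level, even without its semidefinite blocks (Corollary 1 and Theorem 3).
- We show that the deck size and the level must grow at least linearly in $K$, and that the level bound fails for arbitrarily dependent cards (Section 6).

The results are asymptotic. The constants are far too large for direct use, and we report no experiments.

## 2 RELATED WORK

**Behavioral maxmin.** Hardness goes back to Koller & Megiddo (1992), and Gimbert et al. (2020) relate the problem to polynomial optimization. Carminati et al. (2026) prove $\Sigma_2^P$-hardness when both sides forget. Branch-and-bound (Bošanský et al., 2017) and sum-of-squares hierarchies (Zheng et al., 2026; Anonymous, 2027) work on the whole instance, and they come with no deck-independent bound on the effort needed for a given accuracy. Lanctot et al. (2012) and Kroer & Sandholm (2016) obtain guarantees when merged information sets are similar. We assume no similarity. Zhang & Sandholm (2020) study small equilibrium certificates under perfect recall.

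**Sampling dense problems.** Dense constraint satisfaction problems can be estimated from small samples (Goldreich et al., 1998; Alon et al., 2003), as can free games (Aaronson et al., 2014). Low levels of linear hierarchies approximate them (Fernandez de la Vega & Kenyon-Mathieu, 2007; Brandão & Harrow, 2013; Yoshida & Zhou, 2014). In our terms, these results concern games with no adversary in which each decision sees one card. Sparse sampling (Kearns et al., 2002) handles a single agent with perfect recall, and Lemma 1 adapts it.

**Nondeterministic testing.** The closest earlier results are in property testing. Lovász & Vesztergombi (2013) show that optimizing over edge colorings preserves the testability of graph properties. Gishboliner & Shapira (2014) give tower-type bounds, and Karpinski & Markó (2015) give iterated-exponential bounds for hypergraphs. Qualitatively, Theorem 2 is a weighted, multipartite statement of the same kind. Its new feature is a sample bound that is polynomial for every fixed arity.

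**Conditioning.** Removing correlation by revealing a random number of variables is due to Montanari (2008) and Raghavendra & Tan (2012). Our layered sampler has the shape of the representation of exchangeable arrays (Aldous, 1981). Related ideas appear in the entropy proof of regularity by Tao (2006) and in the regularization by random vertices of Ishigami (2006). Theorem 3 uses the comparison of sampling with and without replacement from Diaconis & Freedman (1980).

## 3 CARD GAMES AND THEIR VALUES

**Definition 1 (Card game).** Chance draws a *deal* $c=(c_1,\dots,c_L)$ from a product law $\rho=\rho_1\otimes\dots\otimes\rho_L$ on finite sets of any size. The player and the adversary then move in a *betting tree* with at most $B$ nodes, which is the same for all deals.

Each side's nodes are partitioned into *betting sets* $I$, whose nodes share an action set. A betting set has a set of visible cards $S_I\subseteq[L]$ and an arbitrary *bucket map* $\beta_I$ from deals to $[K]$. At a node of $I$, the mover's information set is
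$$(I,\ c_{S_I},\ \beta_I(c)).$$
At a leaf $z$ the adversary pays the player an arbitrary amount $u(z,c)\in[0,1]$.

Either side may forget cards, buckets and actions, and may be absent-minded. We call the adversary *unabstracted* if three conditions hold:

- her bucket maps are constant;
- all nodes of any one of her betting sets have the same list of her earlier betting sets and actions;
- her visible sets only grow along a play.

Such an adversary has perfect recall.

**Values.** Let $u_\rho(\mu,\nu)$ be the expected payoff under behavioral strategies $\mu$ and $\nu$. The *guarantee* of $\mu$ and the *behavioral maxmin* are
$$V(\rho,\mu)=\min_\nu u_\rho(\mu,\nu),\qquad v^\star(\rho)=\max_\mu V(\rho,\mu).$$
We write $n$ for the number of the player's information sets. It is not bounded in terms of $B,K,L$.

**Dependent cards.** Suppose the deal has density $\lambda\le\kappa$ with respect to a product law. Pass to that product law and replace $u$ by $\lambda u/\kappa$, keeping impossible deals with payoff zero. Every expected payoff is divided by $\kappa$, so our results apply with $\varepsilon/\kappa$ in place of $\varepsilon$.

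For $L$ cards dealt without replacement from $N$,
$$\kappa=\frac{N^L}{N(N-1)\cdots(N-L+1)}\le\frac{L^L}{L!}\le e^L.$$
After payoffs are rescaled, the model thus contains the Kuhn abstractions, Leduc abstractions and Kuhn teams of Anonymous (2027), with decks of any size.

**The small game.** A *deck of size $q$* is an array $\mathbf c=(c_l^i)_{l\le L,\,i\le q}$ of independent cards with $c_l^i\sim\rho_l$. Let $\hat\rho$ be the product of the empirical laws of its $L$ rows. The *small game* is the same card game with $\hat\rho$ in place of $\rho$. It has at most $q^L$ deals of positive probability.

Algorithms may draw a card, compare two cards in a fixed order, evaluate a payoff or a bucket, or do one arithmetic operation in one step.

## 4 THE SMALL-DECK THEOREM

Throughout, $0<\varepsilon\le 1/2$.

**Theorem 1 (Small decks).** *There is $q_0=(BK/\varepsilon)^{2^{O(L)}}$, depending only on $B,K,L,\varepsilon$, such that the following hold in every card game.*

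*(i) For every $q\ge q_0$,*
$$\big|\mathbb E\,v^\star(\hat\rho)-v^\star(\rho)\big|\le\varepsilon/2,\qquad \Pr\big[\,|v^\star(\hat\rho)-v^\star(\rho)|>\varepsilon\,\big]\le 2e^{-q\varepsilon^2/(2L)}.$$
*The same bounds hold for $V(\cdot,\hat\mu)$, for any strategy $\hat\mu$ fixed before the deck is drawn.*

*(ii) A randomized algorithm outputs a behavioral strategy $\tilde\mu$ on the given information sets with $\mathbb E\,V(\rho,\tilde\mu)\ge v^\star(\rho)-\varepsilon$. It takes $n\cdot\exp\big((BK/\varepsilon)^{2^{O(L)}}\big)$ steps.*

We prove a statement with one optimizer and apply it twice.

**Hands and tests.** A *hand* is a tuple $x=(x_l)_{l\in S}$ of card values with $S\subseteq[L]$. Its size is $|x|=|S|$. A *labelling* $\mu$ maps hands to a finite alphabet $\mathcal A$.

A *face* of a deck is a choice $f=(i_l)_{l\in S}$ of one position in each row of a set $S$. Its hand is $c^f=(c_l^{i_l})_{l\in S}$. A deck of size $k$ has $(k+1)^L$ faces.

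A *$k$-test* $\phi$ is any function that takes a deck of size $k$, together with one label for each face, and returns a number in $[0,1]$. Put
$$\Phi(\rho,\mu)=\mathbb E\,\phi\big(\mathbf c,(\mu(c^f))_f\big),\qquad \Phi^\star(\rho)=\max_\mu\Phi(\rho,\mu),$$
where $\mathbf c$ is a deck of size $k$ drawn from $\rho$.

**Theorem 2 (Optimum of a test).** *Let $h\ge\max(1,\ln|\mathcal A|)$ be an integer. There is $q_1=(2kh/\varepsilon)^{2^{O(L)}}$, depending only on $k,h,L,\varepsilon$, such that for every $k$-test, every product law $\rho$ and every deck size $q\ge q_1$,*
$$\big|\mathbb E\,\Phi^\star(\hat\rho)-\Phi^\star(\rho)\big|\le\varepsilon.$$
*There is also a random labelling $\tilde\mu$ with $\mathbb E\,\Phi(\rho,\tilde\mu)\ge\Phi^\star(\rho)-\varepsilon$. Its labels on any $n$ hands can be sampled with $n\exp(q_1^{O(L)})$ steps and evaluations of $\phi$.*

The proof is in Appendix A.1. It attaches to each hand a *bundle*, which records how the optimum of the small problem labels the hand's extensions by certain reference cards. Smaller hands receive more reference cards. An entropy argument shows that the bundles behave almost as if each were drawn independently, given its own cards and the bundles of its subhands. That rule can be run on every real hand, and it defines $\tilde\mu$.

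The rule is a conditional law averaged over decks, so it never has to be estimated from one deck. For this reason the deck size depends on the *length* of a bundle and not on the number of possible bundles.

*Proof of Theorem 1.* Let $\gamma=\varepsilon/14$ and $G=\lceil B/\gamma\rceil$. A *grid strategy* uses only probabilities that are multiples of $1/G$. Rounding one side's strategy to the grid changes each probability by at most $1/G$. It therefore changes the payoff by at most $B/G\le\gamma$, on every deal and against every opponent.

Grid strategies are given by labellings. A label is a table that assigns a grid distribution to each pair of a betting set and a bucket. At the information set $(I,c_{S_I},b)$, the mover uses entry $(I,b)$ of the label of $c_{S_I}$. We may take $h=\lceil BK\ln(G+1)\rceil$.

*The adversary.* Let $V_G$ be the guarantee against grid strategies, so that $V\le V_G\le V+\gamma$. For any fixed $\mu$, one minus the expected payoff on a deal is a $1$-test of the adversary's labelling. Theorem 2 gives $k=(2h/\gamma)^{2^{O(L)}}$ such that
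$$\big|\mathbb E\,V_G(\hat\rho',\mu)-V_G(\rho',\mu)\big|\le\gamma \tag{1}$$
for all product laws $\rho'$, all $\mu$, and all deck sizes at least $k$. In particular, the bias of $V(\hat\rho,\hat\mu)$ is at most $2\gamma$.

*The player.* Define a $k$-test of the player's labelling: it returns $V_G$ in the small game of its deck. By (1),
$$|\Phi(\rho',\mu)-V(\rho',\mu)|\le2\gamma$$
for all $\rho'$ and all grid strategies $\mu$. Hence $|\Phi^\star(\rho')-v^\star(\rho')|\le3\gamma$ for all $\rho'$, empirical laws included. A second application of Theorem 2, with accuracy $\gamma$, gives
$$|\mathbb E\,v^\star(\hat\rho)-v^\star(\rho)|\le7\gamma=\varepsilon/2$$
once $q\ge(2kh/\gamma)^{2^{O(L)}}=(BK/\varepsilon)^{2^{O(L)}}$.

Changing one of the $Lq$ cards moves $\hat\rho$ by at most $1/q$ in total variation. It moves $v^\star(\hat\rho)$ and $V(\hat\rho,\hat\mu)$ by at most the same amount. McDiarmid's inequality completes (i).

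For (ii), take the labelling $\tilde\mu$ from the second application. It satisfies
$$\mathbb E\,V(\rho,\tilde\mu)\ge\Phi^\star(\rho)-3\gamma\ge v^\star(\rho)-6\gamma.$$
The test is evaluated by enumerating the adversary's labellings of at most $(k+1)^L$ hands, which fits within the stated time. □

## 5 THE LOSS DECOMPOSITION AND THE RESPONSE LADDER

**The decomposition.** Let $v_{\rm ref}$ be the behavioral maxmin of a reference card game, in which the player sees more. It may be the unabstracted game or the game of a team that pools its cards. Anonymous (2027) write the loss of a solver's output $\hat\mu$ as
$$v_{\rm ref}-V(\rho,\hat\mu)=\underbrace{v_{\rm ref}-v^\star}_{\text{abstraction}}+\underbrace{v^\star-V(\rho,\hat\mu)}_{\text{solver}}. \tag{2}$$

**Corollary 1 (The split is visible on a small deck).** *Fix $\hat\mu$ and draw a deck of size $q\ge q_0$. With probability at least $1-6e^{-q\varepsilon^2/(2L)}$, each part of (2) is within $2\varepsilon$ of the corresponding part in the small game.*

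*Proof.* Apply Theorem 1(i) to the three values in (2). □

Any valid certificate for the small game thus gives a confidence bound for the full game. Enumerating grid strategies in the small game estimates both parts in time independent of the deck, given query access to $\hat\mu$.

**The certificate.** Now let the adversary be unabstracted, and let $\Delta$ be the player's set of behavioral strategies, with coordinates $\mu_{ja}$. We recall the program $(C_{d,r})$ of Anonymous (2027).

A *response map of degree $r$* sends $\mu\in\Delta$ to a sequence-form plan $\tau(\mu)$ of the adversary. Each entry of $\tau$ is a nonnegative combination of monomials in $\mu$ of degree at most $r$. The program minimizes $b$ over such maps, subject to an identity on $\Delta$:
$$b-u_\rho(\mu,\tau(\mu))=\sigma_0(\mu)+\sum_{j,a}\mu_{ja}\,\sigma_{ja}(\mu)+\sum_\alpha t_\alpha\mu^\alpha. \tag{3}$$
Here the $\sigma$'s are sums of squares, $t\ge0$, and all terms have degree at most $2d$. The optimal value $b_{d,r}$ is at least $v^\star$, because the right side is nonnegative on $\Delta$.

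**Theorem 3 (The ladder does not grow with the deck).** *In every card game with an unabstracted adversary,*
$$v^\star\le b_{d,r}\le v^\star+\varepsilon\quad\text{for some}\quad r\le(2B/\varepsilon)^{O(L)},\quad d\le(BK/\varepsilon)^{2^{O(L)}}.$$
*This remains true with all $\sigma$'s set to zero. For fixed $B,K,L,\varepsilon$, the certificate is then a linear program of size polynomial in the size of the game.*

The response map is explicit: the adversary estimates her action values by simulation. Appendix A.2 proves the following lemma.

**Lemma 1 (Sampled response).** *Let the adversary be unabstracted, let $m\ge1$, and put $k=3B^3m^{L+1}$. She has a randomized rule that uses $\rho$ and $\mu$ only by drawing cards and by drawing the player's actions on deals assembled from cards she has seen or drawn. For all $\rho$ and $\mu$:*

*(a) a whole play, including the deal and the player's moves, draws at most $k$ cards from each $\rho_l$ and at most $k$ actions from $\mu$;*

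*(b) the induced plan $\tau_\rho(\mu)$ satisfies $u_\rho(\mu,\tau_\rho(\mu))\le V(\rho,\mu)+4B^2/\sqrt m$.*

*Proof of Theorem 3.* Take $m=\lceil(12B^2/\varepsilon)^2\rceil$. Each entry of $\tau_\rho(\mu)$ is the probability of an event in an experiment with at most $k$ action draws. So $\tau_\rho$ is a response map of degree $r=k$.

By Theorem 1, we can choose $q=(BK/\varepsilon)^{2^{O(L)}}$ with
$$\mathbb E\,v^\star(\hat\rho)\le v^\star(\rho)+\varepsilon/3,\qquad (L+1)k^2/q\le\varepsilon/3.$$
The deals of a deck $\mathbf c$ of size $q$ meet at most $Bq^L$ of the player's information sets. A *record* $\mathbf a$ lists $q$ actions at each of them. Its probability under independent draws from $\mu$ is a monomial $\mu^{\mathbf a}$ of degree at most $Bq^{L+1}$, and $\sum_{\mathbf a}\mu^{\mathbf a}=1$ on $\Delta$.

Run the play of Lemma 1, serving every draw from a uniformly random unused position of the appropriate row of $\mathbf c$ or list of $\mathbf a$. Let $\psi(\mathbf c,\mathbf a)$ be the expected payoff. For a random deck and record, unused positions supply independent draws from $\rho$ and $\mu$. Therefore
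$$u_\rho(\mu,\tau_\rho(\mu))=\mathbb E_{\mathbf c}\sum_{\mathbf a}\psi(\mathbf c,\mathbf a)\,\mu^{\mathbf a}. \tag{4}$$

Now fix $\mathbf c$ and $\mathbf a$, and serve the draws with replacement. This changes the expected payoff by at most $(L+1)k^2/q\le\varepsilon/3$. The resulting experiment is the play of Lemma 1 in the small game, with the player using the empirical frequencies of $\mathbf a$. By part (b), its expected payoff is at most $v^\star(\hat\rho)+\varepsilon/3$.

Hence $\psi(\mathbf c,\mathbf a)\le b(\mathbf c):=v^\star(\hat\rho)+2\varepsilon/3$ for every record. Put $b=\mathbb E\,b(\mathbf c)\le v^\star(\rho)+\varepsilon$. By (4),
$$b-u_\rho(\mu,\tau_\rho(\mu))=\mathbb E_{\mathbf c}\sum_{\mathbf a}\big(b(\mathbf c)-\psi(\mathbf c,\mathbf a)\big)\,\mu^{\mathbf a}\qquad\text{on }\Delta.$$
The right side is a nonnegative combination of monomials. This is (3) with $d=Bq^{L+1}$ and no sums of squares. □

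## 6 LIMITS

The response degree in Theorem 3 does not depend on $K$. The level and the deck size must.

**Proposition 1 (Buckets are not free).** *There are card games with $L=1$, $B\le15$ and no adversary moves with the following properties.*

*(i) In one family, $v^\star(\rho)=1/2$ but $\mathbb E\,v^\star(\hat\rho)\ge3/4$ whenever $q\le K/4$.*

*(ii) In another, for all large $K$, $v^\star\le0.6$ but $b_{d,r}\ge1$ whenever $d\le\eta K$. Here $\eta>0$ is an absolute constant.*

*Proof.* (i) The card is uniform on $[K]\times\{0,1\}$. The player sees only its first coordinate, as a bucket, and earns 1 for guessing the second. In the small game each sampled card is alone in its bucket with probability at least $3/4$, and she guesses all such cards correctly.

(ii) Take $200K$ random equations $x_ix_jx_l=\pm1$ in $K$ sign variables. The card is a uniformly chosen equation. The player chooses three signs, and at the $t$-th choice she sees only $t$ and the index of the equation's $t$-th variable. She earns 1 if her signs satisfy the equation.

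The payoff is multilinear, so one of her $2^{3K}$ pure strategies is optimal. By Hoeffding's inequality, $v^\star\le0.6$ except with probability $2^{3K}e^{-4K}$.

We use the sum-of-squares lower bound for random 3XOR (Grigoriev, 2001; Schoenebeck, 2008; see Kothari et al., 2017, Theorem 1.2). For some $\eta>0$, with high probability there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4\eta K$, modulo $x_i^2=1$, that has $\tilde{\mathbb E}1=1$, is nonnegative on squares, and satisfies all the equations.

In (3), substitute $(1\pm x_i)/2$ for the action probabilities at bucket $i$. Each of these equals its own square modulo $x_i^2=1$. So $\tilde{\mathbb E}$ is nonnegative on the right side, while it assigns 1 to the payoff. Thus $b\ge1$. □

**Dependence.** The three buckets in (ii) can be read as three dependent cards in a game with no buckets. Theorem 3 therefore fails without some bound on the dependence between cards.

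**Accuracy.** With two uniform cards, no buckets and one binary decision on each card, computing $v^\star$ amounts to maximizing $x^\top Ay$ over sign vectors. This is NP-hard already for matrices with small integer entries (Alon & Naor, 2006). The time in Theorem 1(ii) therefore cannot be polynomial in both $n$ and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether the exponent in the deck size has to grow with $L$.

## 7 CONCLUSION

Fix the betting tree, the number of cards per deal and the number of buckets, and let the cards be independent or boundedly dependent. A random deck of bounded size then shows, to any fixed accuracy, what forgetting costs and what the solver missed. Optimal strategies of small games can be turned into a nearly optimal behavioral strategy of the full game in linear time. Against an unabstracted adversary, averaging over small games gives a deterministic response-map certificate of bounded degree and level. The main open question is how far the exponent $2^{O(L)}$ can be reduced.

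## A PROOFS

Entropy $H$ and mutual information $\mathrm I$ use natural logarithms.

### A.1 Proof of Theorem 2

**Parameters.** Put
$$\delta=\frac1{\lceil6/\varepsilon\rceil},\qquad F=(k+1)^L,\qquad s=\frac{Lk^2}{\delta},\qquad M=(s+1)^L+\frac{LF^2}{\delta^2}.$$
Define integers by
$$h_L=h,\qquad h_{j-1}=Mh_j^2,\qquad T_j=Fh_j/\delta^2,\qquad q_1=k(L+1)T_0.$$
Since $Mh_0=(Mh)^{2^L}$, we have $q_1\le(2kh/\varepsilon)^{2^{O(L)}}$. Let $q\ge q_1$, so that $Lk^2/q\le\delta$.

Choosing $k$ positions in each row with replacement or without replacement gives laws within $\delta$ in total variation. For a fixed labelling $\mu$, this implies $\mathbb E\,\Phi(\hat\rho,\mu)\ge\Phi(\rho,\mu)-\delta$. Hence
$$\mathbb E\,\Phi^\star(\hat\rho)\ge\Phi^\star(\rho)-\delta. \tag{5}$$

For the other direction, let $\mu_{\hat\rho}$ maximize $\Phi(\hat\rho,\cdot)$. Choose it by a fixed rule that depends only on $\hat\rho$, with a default label on hands that do not occur in the deck. We will repeatedly use the following symmetry:

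> Permuting the positions within each row preserves the law of the deck and leaves $\mu_{\hat\rho}$ unchanged.

**Marked values.** Independently of the deck, draw $s$ cards from each $\rho_l$, and call the values seen *marked* in row $l$. Two fresh draws from $\rho_l$ are equal and unmarked with probability
$$\sum_x\rho_l(x)^2(1-\rho_l(x))^s\le1/s.$$
Therefore
$$\Pr[\text{a fresh deck of size $k$ repeats an unmarked value in some row}]\le Lk^2/s=\delta. \tag{6}$$
Fix the marked values for now.

**Blocks.** Divide the positions into blocks of $k$, ignoring any remainder, so that each block is a deck of size $k$. The first block $\mathbf c^0$ is the *test block*. For each $j=1,\dots,L$, reserve $T_j$ other blocks and assign them *rank* $j$. At least $T_0$ blocks remain unreserved, including the test block.

Draw $t_j$ uniformly from $\{0,\dots,T_j-1\}$, independently of everything else. The first $t_j$ blocks of rank $j$ are *active*.

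**Bundles.** Define the bundle $Y(x)$ of a hand $x$ by downward recursion on $|x|$. It lists:

1. the label $\mu_{\hat\rho}(x)$;
2. the bundle of every proper extension of $x$ whose added values are all marked;
3. for each active block of rank greater than $|x|$, the bundle of every proper extension of $x$ by cards of that block.

Entries of the third kind are indexed by positions. The values of the added cards are not recorded. Bundles have three properties.

- **(B1)** Activating a further block only adds entries, at every depth of the recursion.
- **(B2)** If $|x|=j$, then $Y(x)$ does not depend on $t_1,\dots,t_j$.
- **(B3)** Fix the active blocks and a set of $j$ rows. The bundles of hands on those rows lie in a fixed set of size at most $e^{h_j}$. This holds even if all reserved blocks are active.

The first two follow from the definition. For (B3), a hand of size $L$ has only its label. A hand of size $j-1$ lists at most $(s+1)^L+FLT_j\le Mh_j$ items, each with at most $e^{h_j}$ values. This gives the bound $h_{j-1}=Mh_j^2$.

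**Two laws.** Let $P$ consist of $t=(t_j)$, the cards of the active blocks, and the bundle $Y(\emptyset)$ of the empty hand. For a nonempty face $f$ of the test block, put
$$Y_f=Y(c^f),\qquad C_f=\big(P,\ c^f,\ (Y_g)_{\emptyset\ne g\subsetneq f}\big).$$
By symmetry, the conditional law of $Y_f$ given $C_f$ is the same for all test faces with the same set of rows $S$. Call it $\Gamma_S$, and define it arbitrarily at conditions of probability zero.

Order the nonempty test faces by nondecreasing size. Let $\mathbb P$ be the true law of $(P,\mathbf c^0,(Y_f)_f)$. Let $\mathbb Q$ be the law obtained in three steps:

1. draw $P$ from its true law;
2. draw $\mathbf c^0$ from $\rho$, independently of $P$;
3. draw each $Y_f$ in order from $\Gamma_S(\cdot\mid C_f)$, with fresh randomness.

**Lemma 2.** *The total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\delta$.*

*Proof.* Let $Z_f$ consist of the test cards outside $f$ and the bundles of the earlier faces that are not subfaces of $f$. The chain rule gives
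$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\mathrm I(\mathbf c^0;P)+\sum_f\mathrm I(Y_f;Z_f\mid C_f). \tag{7}$$

*The first term.* Condition on $t$ and on the active cards. The unreserved blocks are still independent and have their original laws. The sum of their mutual informations with $Y(\emptyset)$ is therefore at most the entropy of $Y(\emptyset)$, which is at most $h_0$ by (B3). By symmetry these mutual informations are equal. Hence
$$\mathrm I(\mathbf c^0;P)\le h_0/T_0\le\delta^2.$$

*The other terms.* Let $f$ have size $j$, and fix $t_i$ for all $i\ne j$. Write $C_f^{(a)}$ and $Z_f^{(a)}$ for the variables defined with $a$ active blocks of rank $j$, where $0\le a\le T_j$. By (B2), $Y_f$ does not depend on $a$.

For $a<T_j$, swap each test position outside $f$ with the corresponding position in block $a+1$ of rank $j$. That block is inactive at stage $a$. The swap thus leaves $Y_f$ and $C_f^{(a)}$ unchanged, and it turns $Z_f^{(a)}$ into a variable $Z'$. Since it preserves the law of the deck,
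$$\mathrm I\big(Y_f;Z_f^{(a)}\mid C_f^{(a)}\big)=\mathrm I\big(Y_f;Z'\mid C_f^{(a)}\big).$$

We claim that $C_f^{(a+1)}$ determines both $C_f^{(a)}$ and $Z'$. It determines $C_f^{(a)}$ by (B1). It determines the cards in $Z'$ because they lie in the newly active block.

It remains to recover the bundles in $Z'$. Let $g$ be an earlier face that is not a subface of $f$. Let $g\cap f$ be the face on which $g$ and $f$ choose the same positions. Because $|g|\le j$ and $g\not\subseteq f$, this is a proper subface of both. After the swap, the hand of $g$ is a proper extension of $c^{g\cap f}$ by cards of the new block, whose rank is $j>|g\cap f|$.

At stage $a+1$, the bundle of this extension is therefore listed in $Y(c^{g\cap f})$. That bundle is part of $C_f^{(a+1)}$; when $g\cap f$ is empty, it is part of $P$. By (B1), the listed bundle determines its own stage-$a$ version, which is the entry of $Z'$. This proves the claim.

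It follows that
$$\mathrm I\big(Y_f;Z_f^{(a)}\mid C_f^{(a)}\big)\le H\big(Y_f\mid C_f^{(a)}\big)-H\big(Y_f\mid C_f^{(a+1)}\big).$$
The right side telescopes. By (B3), its average over $a\in\{0,\dots,T_j-1\}$ is at most $h_j/T_j=\delta^2/F$. Averaging over the other $t_i$ bounds the term of $f$ in (7) by $\delta^2/F$.

Thus (7) is at most $2\delta^2$, and Pinsker's inequality gives the lemma. □

**The labelling.** Call a hand *unmarked* if none of its values is marked. Draw $P$, which supplies $\tilde Y(\emptyset)=Y(\emptyset)$. Then go through all nonempty unmarked hands $x$ of the original card sets, in order of size. If $x$ has rows $S$, draw with fresh randomness
$$\tilde Y(x)\sim\Gamma_S\big(\cdot\mid P,\ x,\ (\tilde Y(x'))_{\emptyset\ne x'\subsetneq x}\big).$$

For any hand $x$, let $x^\circ$ be the subhand formed by its unmarked values. By items 1 and 2 in the definition of a bundle, the bundle of $x^\circ$ has a slot for the label of $x$. Let $\tilde\mu(x)$ be the content of that slot in $\tilde Y(x^\circ)$.

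The same readout turns any tuple $(P,\mathbf c^0,(Y_f)_f)$ into labels of the test faces. Let $\Psi\in[0,1]$ be the value of $\phi$ on $\mathbf c^0$ and these labels. From now on, expectations also average over the marked values.

Under $\mathbb P$, the readout returns the labels of $\mu_{\hat\rho}$. Given $\hat\rho$, the test block is a uniform sample without replacement from each row. Hence
$$\mathbb E_{\mathbb P}\Psi\ge\mathbb E\,\Phi^\star(\hat\rho)-\delta.$$

Under $\mathbb Q$, the test block is a fresh deck. If it repeats no unmarked value in a row, then distinct faces with unmarked hands have distinct hands. Their bundles then have exactly the joint law of the corresponding $\tilde Y$'s, and the readout uses no other bundles. By (6),
$$\mathbb E\,\Phi(\rho,\tilde\mu)\ge\mathbb E_{\mathbb Q}\Psi-\delta.$$

Lemma 2 now gives
$$\Phi^\star(\rho)\ \ge\ \mathbb E\,\Phi(\rho,\tilde\mu)\ \ge\ \mathbb E\,\Phi^\star(\hat\rho)-3\delta. \tag{8}$$
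Together with (5), this proves the first assertion of the theorem. It also gives $\mathbb E\,\Phi(\rho,\tilde\mu)\ge\Phi^\star(\rho)-4\delta$.

**The algorithm.** Take $q=q_1$. Exhaustive search finds $\mu_{\hat\rho}$ with $\exp(q_1^{O(L)})$ steps and evaluations of $\phi$. So $P$ can be sampled at that cost.

We sample $\Gamma_S(\cdot\mid C)$ by rejection. Place the active cards of $C$ in their blocks and the hand of $C$ on a test face. Draw all other cards afresh, and compute the bundles. Accept if the bundles of all proper subhands, including the empty one, match those in $C$. An accepted trial has the required law.

Let $p(C)$ be the acceptance probability. By (B3), the bundles to be matched have at most $R=\exp(2^Lh_0)$ joint values. Given $t$ and the planted cards, $p(C_f)$ is the probability of the joint value that occurred. Hence $\mathbb E_{\mathbb P}[1/p(C_f)]\le R$.

Stop after $N=\lceil FR/\delta\rceil$ trials, and return a default bundle if all are rejected. Since $(1-p)^N\le1/(Np)$, the variable
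$$\xi=\min\Big(1,\ \sum_f\big(1-p(C_f)\big)^N\Big)$$
satisfies $\mathbb E_{\mathbb P}\,\xi\le\delta$. By Lemma 2, $\mathbb E_{\mathbb Q}\,\xi\le2\delta$.

In rejection sampling the number of trials is independent of the accepted value. The truncated process on the test faces can therefore be coupled with $\mathbb Q$ so that the two differ with probability at most $\mathbb E_{\mathbb Q}\,\xi\le2\delta$. Conditions with $p=0$ count as failures. The comparison using (6) applies equally to the truncated kernels, so the labelling they produce satisfies
$$\mathbb E\,\Phi(\rho,\tilde\mu)\ge\Phi^\star(\rho)-6\delta\ge\Phi^\star(\rho)-\varepsilon.$$
Labelling $n$ hands needs at most $2^Ln$ bundles, each of which is drawn once and stored. As $2^Lh_0\le q_1$, the total cost is $n\exp(q_1^{O(L)})$. □

### A.2 Proof of Lemma 1

**Backward induction.** Write $J\succ Ia$ if the adversary's last move before her betting set $J$ is action $a$ at $I$. For a deal $c$, let $A_{Ia}(c)$ be the sum of $u(z,c)$ times the player's reach probability of $z$, over the leaves $z$ whose last adversary move is $Ia$. Define functions of $c_{S_I}$ by
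$$Q_{Ia}=\mathbb E\Big[A_{Ia}(c)+\sum_{J\succ Ia}W_J(c_{S_J})\ \Big|\ c_{S_I}\Big],\qquad W_I=\min_aQ_{Ia}.$$
The conditional expectation draws the unseen cards from $\rho$. Each $W_I$ is a part of a conditional expected payoff under some pure plan, so it lies in $[0,1]$.

Consider a behavioral strategy $\nu$ of the adversary. Her own probability $y_I$ of reaching $I$ is a function of $c_{S_I}$, by perfect recall. Telescoping the recursion gives
$$u_\rho(\mu,\nu)-V(\rho,\mu)=\sum_I\mathbb E\Big[y_I\sum_a\nu(a\mid I,c_{S_I})\,(Q_{Ia}-W_I)\Big]. \tag{9}$$

**The rule.** A call at $(I,c_{S_I})$ estimates every $Q_{Ia}$ term by term.

For the first term, it completes the deal $m$ times. On each completion it draws an independent action at every node of the player. It then adds the payoffs of the leaves that are consistent with these actions and whose last adversary move is $Ia$. This is an unbiased estimate of $A_{Ia}(c)$. It lies in $[0,1]$: two such leaves would separate at an adversary node, and by perfect recall they would have different last adversary moves. The call averages the $m$ estimates.

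For each $J\succ Ia$ with $S_J=S_I$, it makes one recursive call. For each other $J\succ Ia$, it averages $m$ recursive calls, each with fresh cards in $S_J\setminus S_I$.

The call adds these terms to obtain $\hat Q_{Ia}$ and returns $\hat W_I=\min_a\hat Q_{Ia}$. At each actual decision, the adversary makes a fresh call and plays a minimizing action.

**Cost.** The visible set grows at most $L$ times along a path. One actual decision therefore causes at most $m^L$ calls at each betting set. Each call accounts for at most $m+1$ cards per row and $mB$ actions. A play has at most $B$ actual decisions. Adding the deal and the player's own moves gives at most $3B^3m^{L+1}$ draws of each kind, which is (a).

**Accuracy.** Let $e_I$ be the maximum over $c_{S_I}$ of $\mathbb E\max_a|\hat Q_{Ia}-Q_{Ia}|$. It also bounds $\mathbb E|\hat W_I-W_I|$. An average of $m$ independent variables in $[0,1]$ has expected absolute deviation at most $m^{-1/2}$. Hence
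$$e_I\le\sum_a\Big(m^{-1/2}+\sum_{J\succ Ia}\big(e_J+m^{-1/2}\big)\Big).$$
Unrolling this recursion counts each adversary move and each betting set at most once, so $e_I\le2B/\sqrt m$.

The chosen action $\hat a$ satisfies $\mathbb E[Q_{I\hat a}-W_I]\le2e_I$. There are at most $B$ terms in (9), and $y_I\le1$. The excess payoff is therefore at most $4B^2/\sqrt m$, which is (b). □
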